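# On Constructing a Smallest Description of the Value Function and the Efficient Frontier of a Mixed Integer Linear Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient frontier (EF) of a multiobjective mixed integer linear optimization problem (MILP), and the associated restricted value function (RVF), can be recovered by linear programming from a set of integer parts of solutions, called a description. This study determines how closely the minimum size $\kappa$ of a description can be approached with an MILP solver as a subroutine. We give a randomized algorithm that, for any number of objectives, returns an exact description of expected size $O((q+1)\kappa\log(n\kappa))$. Here $n$ is the number of variables and $q$ is the number of continuous degrees of freedom. All subproblems are MILPs, and their expected total size is polynomial in $\kappa$ and the input size. For fixed $q$, a minimum description can be found with polynomial effort in the same sense. The linear dependence on $q$ cannot be lowered to $q^{1-\delta}$, even with two objectives, unless the polynomial hierarchy collapses. We also show that a deterministic algorithm would imply exponential circuit lower bounds, and that deciding whether $\kappa\le k$ is NEXP-complete in fixed dimension.

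## 1 Introduction

This study concerns the effort needed to construct the efficient frontier (EF) of a multiobjective mixed integer linear optimization problem (MILP), or equivalently its restricted value function (RVF). We measure that effort against the size of the smallest possible answer.

Fallah, Ralphs and Boland (2023) showed that both objects are determined by a finite set of integer parts of feasible solutions, which they call a *description*. Given a description, evaluating the RVF takes one linear program (LP) per member. Their RVF Algorithm builds a description by solving a mixed integer nonlinear problem in each iteration, and they point out that the result need not be minimal. In fact, it can be exponentially larger than the minimum size $\kappa$ and still have no removable member (Example 1).

Our main result is that a description can be constructed with effort polynomial in $\kappa$, and that the unavoidable loss in size is governed by the number $q$ of continuous degrees of freedom. We give an algorithm that loses a factor $O((q+1)\log(n\kappa))$, whatever the number of objectives, the size of the coefficients and the range of the integer variables. We prove that the exponent of $q$ is best possible unless the polynomial hierarchy collapses, and that there need be no loss when $q$ is fixed. The algorithm also handles any prescribed error tolerance.

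We first fix the terminology.

**Multiobjective Optimization.** We minimize the vector $Cx=C_Ix_I+C_Cx_C\in\mathbb R^{\ell+1}$ over
$$X=\{(x_I,x_C)\in\mathbb Z_+^r\times\mathbb R_+^{n-r}: A_Ix_I+A_Cx_C=b\}.$$
The data are rational, $r\ge1$, $n\ge2$, and $X$ is nonempty and bounded. Let $\mathcal S_I$ be the set of integer parts of points of $X$. The image $Y=\{Cx:x\in X\}$ is the union of the polytopes
$$Y_v=\{Cx:x\in X,\ x_I=v\},\qquad v\in\mathcal S_I.$$
A point $y\in Y$ is a *nondominated point* (NDP) if no other $y'\in Y$ satisfies $y'\le y$. The NDPs form the EF.

We set $q=n-r-\operatorname{rank}A_C$, so slack variables do not contribute to $q$. The LP relaxation of $X$ is bounded. We may therefore encode integer parts by their binary digits $\beta(v)\in\{0,1\}^\rho$, where $\rho\ge1$ is polynomial in the input size.

**Restricted Value Function.** Let $c^0$ be the first row of $C$, and let $C^{1:\ell}$ consist of the other rows. The RVF and the *bounding function* of $v\in\mathcal S_I$ are
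$$z(\zeta)=\min\{c^0x:x\in X,\ C^{1:\ell}x\le\zeta\},\qquad \bar z(\zeta;v)=\min\{c^0x:x\in X,\ x_I=v,\ C^{1:\ell}x\le\zeta\},$$
with $\min\emptyset=+\infty$.

**Descriptions.** Fix a tolerance $\varepsilon\in\mathbb Q_+^{\ell+1}$. An integer part $v$ *covers* $y$ if some $y'\in Y_v$ satisfies $y'\le y+\varepsilon$. Let $H(y)$ be the set of integer parts that cover $y$. A set $\mathcal S\subseteq\mathcal S_I$ is an *$\varepsilon$-description* if it meets $H(y)$ for every $y\in Y$. Equivalently,
$$\min_{v\in\mathcal S}\bar z(\zeta+\varepsilon_{1:\ell};v)\le z(\zeta)+\varepsilon_0\qquad\text{for all }\zeta .$$

For $\varepsilon=0$ this is a description in the sense of Fallah et al.: every NDP lies in $Y_v$ for some $v\in\mathcal S$. We write $\kappa_\varepsilon$ for the minimum size of an $\varepsilon$-description, and $\kappa=\kappa_0$.

Let $L$ be the encoding length of $(A,b,C,\varepsilon)$. Our algorithms may call an *MILP oracle*, which solves single-objective rational MILPs. Running time includes the time to write down each call, so a polynomial running time bounds both the number and the size of the subproblems.

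**Example 1.** Minimize $(-t+\eta u,\ t)$ over $u\in\{0,1\}$, $j\in\mathbb Z_+$ and $t\in\mathbb R_+$, subject to
$$j\le(N-1)(1-u),\qquad j\le t\le j+1+(N-1)u.$$
There are $N$ short integer parts $(u,j)=(0,j)$, with $t\in[j,j+1]$. There is also one long part $(1,0)$, with $t\in[0,N]$.

For $\eta=0$, the long part alone is a description. The short parts form another description, from which no member can be removed. The subproblems of the RVF Algorithm distinguish solutions only by their objective values, so a solver may return a short part every time. The algorithm then needs at least $N$ iterations, although $\kappa=1$ and $L=O(\log N)$.

With a tolerance, no rule for breaking ties helps. For $\eta=1/4$ and $\varepsilon=(1/4,0)$, the long part is an $\varepsilon$-description but attains no NDP. A method that collects only integer parts of efficient solutions needs all $N$ short parts.

Section 2 reviews earlier work, and Section 3 studies the structure of descriptions. Section 4 presents the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. Two constructions are deferred to the appendices.

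## 2 Related Work

### 2.1 Multiobjective Optimization

Halffmann et al. (2022) survey exact algorithms. In a pure integer problem, $\kappa$ is the number of NDPs. For a fixed number of objectives, polynomially many subproblems in that number suffice (Klamroth et al., 2015). In fixed dimension, that number can be computed in polynomial time (De Loera et al., 2009).

With continuous variables, GoNDEF (Rasmi and Türkay, 2019) searches for the integer parts of all efficient solutions. The biobjective method of Perini et al. (2020) is analyzed in terms of the number of line segments in the EF. Neither quantity is bounded by a polynomial in $\kappa$ and $L$.

Vassilvitskii and Yannakakis (2005) and Diakonikolas and Yannakakis (2009) compete with the smallest approximate Pareto set. Their representatives are single solutions, whereas one integer part represents a whole polytope of solutions.

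### 2.2 Value Function

Ralphs and Hassanzadeh (2014) represent the classical MILP value function by integer parts. Fallah et al. (2023) extend this representation to the RVF and the EF, and theirs is the work closest to ours. Choosing a few solutions to serve all parameter values is also the subject of $K$-adaptability in robust optimization (Subramanyam et al., 2020). We know of no earlier guarantee for constructing the RVF or the mixed integer EF that is stated in terms of $\kappa$.

### 2.3 Covering Problems

Finding a description is an implicit set cover problem, and we borrow several ideas.

- Sampling and reweighting is due to Clarkson (1993) and Brönnimann and Goodrich (1995).
- Bshouty et al. (1996) and Fortnow et al. (2008) use randomization and an NP oracle to find small approximate solutions of exponentially large covering problems and games. Umans (1999) proves $\Sigma_2^p$-hardness of approximation for succinct covering problems.
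- We sample by perturbing an objective, as in Kalai and Vempala (2005). The shift argument in Lemma 6 is of the kind used by Agarwal et al. (2019) and Neel et al. (2019).
- The reflection in Lemma 1 comes from reverse convex programming (Hillestad and Jacobsen, 1980).
- The union bound in Lemma 3 is the compression argument of Littlestone and Warmuth (1986).

General covering bounds depend on the number of covering patterns. Counting these through the facets of the sets $Y_v$ gives a factor quadratic in $q$. Section 3 avoids this count and obtains the optimal exponent.

## 3 The Structure of Descriptions

### 3.1 Structure of the Point of Maximum Error

For $v\in\mathcal S_I$, define
$$f_v(y)=\min\{t:\ y'\le y+\varepsilon+t\mathbf 1\text{ for some }y'\in Y_v\}.$$
This function is finite, convex and nonincreasing on $\mathbb R^{\ell+1}$, and $v$ covers $y$ exactly when $f_v(y)\le0$. For nonempty $\mathcal S\subseteq\mathcal S_I$, let
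$$\theta(\mathcal S)=\max_{y\in Y}\ \min_{v\in\mathcal S}f_v(y),\tag{ERR}$$
and let $y(\mathcal S)$ be the lexicographically smallest maximizer. If $\theta(\mathcal S)\le0$, then $\mathcal S$ is an $\varepsilon$-description. Otherwise, no member of $\mathcal S$ covers $y(\mathcal S)$.

Problem (ERR) is nonconvex and involves all of $\mathcal S$. We show that its solution also solves a convex problem involving only $q+1$ members of $\mathcal S$.

**Lemma 1.** *Let $G$ be a polytope and let $f_1,\dots,f_s$ be finite convex functions on the ambient space. Suppose that the lexicographically smallest maximizer $y^*$ of $\min_if_i$ over $G$ lies in the relative interior of $G$. Then, for some index set $J$ with $1\le|J|\le\dim G+1$, the point $y^*$ is the lexicographically largest minimizer of $\max_{i\in J}f_i$ over $G$.*

*Proof.* Let $\theta=\min_if_i(y^*)$, and call $i$ active if $f_i(y^*)=\theta$. For active $i$, put
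$$K_i=\{y\in G:f_i(y)<\theta\}\ \cup\ \{y\in G:f_i(y)\le\theta,\ y>_{\rm lex}y^*\}.$$
Both parts are convex, and a proper convex combination of one point from each lies in the first part. Hence $K_i$ is convex.

Suppose that some $y'$ lies in every $K_i$. For small $\eta>0$, the point $y''=y^*+\eta(y^*-y')$ lies in $G$, and $f_i(y'')>\theta$ for every inactive $i$. For active $i$, convexity gives
$$f_i(y'')\ge\theta+\eta\,(\theta-f_i(y'))\ge\theta.\tag{1}$$
Thus $y''$ is also a maximizer. It follows that $y''\ge_{\rm lex}y^*$, and so $y'\le_{\rm lex}y^*$. The point $y'$ must then lie in the first part of each $K_i$. By (1), $\min_if_i(y'')>\theta$, which is impossible.

The sets $K_i$ therefore have no common point. By Helly's theorem, at most $\dim G+1$ of them, indexed by a set $J$, have no common point. At $y^*$, the function $\max_{i\in J}f_i$ equals $\theta$. A point of $G$ with a smaller value, or a lexicographically larger point with the same value, would lie in $K_i$ for all $i\in J$. So there is no such point. ∎

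For a polytope $G$ and nonempty $J\subseteq\mathcal S_I$, let $y(G,J)$ be the lexicographically largest minimizer of $\max_{v\in J}f_v$ over $G$.

Let $\mathcal S_0$ be an exact description. For each $v\in\mathcal S_0$ and each set of at most $q$ continuous variables, consider the points of $X$ with $x_I=v$ at which those variables vanish. Let $\mathcal G(\mathcal S_0)$ be the family of nonempty images of these sets under $C$. It consists of at most $|\mathcal S_0|\,n^q$ polytopes, each contained in $Y$ and of dimension at most $q$.

This family contains every nonempty face of every $Y_v$ with $v\in\mathcal S_0$. Indeed, such a face is the image of a set obtained by fixing some continuous variables at zero. At most $q$ of these equations are independent on the affine space $A_Cx_C=b-A_Iv$.

**Proposition 2.** *For every nonempty $\mathcal S\subseteq\mathcal S_I$, we have $y(\mathcal S)=y(G,J)$ for some $G\in\mathcal G(\mathcal S_0)$ and some $J\subseteq\mathcal S$ with $1\le|J|\le q+1$.*

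*Proof.* The functions $f_v$ are nonincreasing, so a point of $Y$ dominating $y(\mathcal S)$ would be a lexicographically smaller maximizer in (ERR). Hence $y(\mathcal S)$ is an NDP and belongs to $Y_v$ for some $v\in\mathcal S_0$. Apply Lemma 1 to the face of $Y_v$ that contains $y(\mathcal S)$ in its relative interior. ∎

Each such point $y(G,J)$ is a lexicographic optimum of an LP of size polynomial in $L$. In particular, $y(\mathcal S)$ has encoding length polynomial in $L$, however large $\mathcal S$ is.

### 3.2 Descriptions and Fractional Descriptions

The fractional counterpart of $\kappa_\varepsilon$ is
$$\kappa^*=\min\Big\{\sum_{v\in\mathcal S_I}\lambda_v:\ \lambda\ge0,\ \sum_{v\in H(y)}\lambda_v\ge1\ \text{ for all }y\in Y\Big\}.\tag{2}$$
This LP has finitely many distinct constraints, and $1\le\kappa^*\le\kappa_\varepsilon$. Its dual places as much weight as possible on points of $Y$, subject to no integer part covering weight more than one. Put
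$$p=\frac1{12\kappa^*},\qquad \sigma=24\kappa^*\big(\ln\kappa+2(q+1)\ln(24n\kappa^*)\big).$$
Note that $\sigma\ge150\kappa^*$. Since $\ln\kappa\le\rho$, the number $\sigma$ is polynomially bounded in $L$ and $\kappa_\varepsilon$.

**Lemma 3.** *Let $\mu$ be any probability distribution on $\mathcal S_I$, and let $\mathcal S$ consist of $s\ge\sigma$ independent draws from $\mu$. Then*
$$\Pr\big[\theta(\mathcal S)>0\ \text{ and }\ \mu(H(y(\mathcal S)))\ge p\big]\le p.$$

*Proof.* Fix an exact description $\mathcal S_0$ of size $\kappa$. Fix $G\in\mathcal G(\mathcal S_0)$ and a sequence of $q+1$ positions in the sample, with repetitions allowed. Condition on the draws in these positions, and call the set of their values $J$. The point $y(G,J)$ is now determined. If $\mu(H(y(G,J)))\ge p$, the probability that no other draw covers it is at most $(1-p)^{s-q-1}$.

By Proposition 2 and a union bound, the probability in the lemma is at most
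$$\kappa\,n^q\,s^{q+1}\exp(-p(s-q-1)).\tag{3}$$
Set $a=2(q+1)/p$, so that $a\le24n\kappa^*$. The inequality $\ln s\le s/a+\ln a-1$ shows that the logarithm of (3) is at most
$$\ln\kappa+q\ln n+(q+1)\ln a-ps/2 .$$
For $s\ge\sigma$, this is at most $-\ln(24n\kappa^*)\le\ln p$. ∎

A first consequence is an approximate duality theorem.

**Theorem 4.** *We have $\kappa^*\le\kappa_\varepsilon\le\lceil\sigma\rceil$. In particular, for $\varepsilon=0$,*
$$\kappa^*\le\kappa=O\big((q+1)\,\kappa^*\log(n\kappa^*)\big).$$

*Proof.* Let $\mu=\lambda/\kappa^*$, where $\lambda$ is optimal in (2). Then $\mu(H(y))\ge p$ for every $y\in Y$. By Lemma 3, $\lceil\sigma\rceil$ draws form an $\varepsilon$-description with positive probability. For $\varepsilon=0$, substitute $\ln\kappa\le\kappa/(48\kappa^*)+\ln(48\kappa^*)$ into $\kappa\le\sigma+1$ and solve for $\kappa$. ∎

Example 2 below shows that the gap between $\kappa^*$ and $\kappa$ can be linear in $q$.

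## 4 Algorithm for Construction

We cannot sample from an optimal solution of (2), because that LP is exponentially large. Instead, the algorithm keeps a list $W$ of points at which earlier samples failed, and favors integer parts that cover many of them. Let $N_W(v)$ be the number of entries of $W$ that $v$ covers.

A *noise vector* $w\in\mathbb Z^\rho$ has independent entries, with $\Pr[w_j=k]$ proportional to $(\rho/(\rho+1))^{|k|}$. Each entry can be generated as the difference of two independent geometric variables on $\{0,1,\dots\}$ with mean $\rho$. The *leader* for $(W,w)$ is the solution of
$$\max_{v\in\mathcal S_I}\Big(N_W(v)+\sum_{j=1}^\rho(w_j+2^{-j})\,\beta_j(v)\Big).\tag{SEL}$$
It is unique, because the scores of distinct integer parts have distinct fractional parts.

> **Sampling Algorithm**
>
> **Input:** $X$, $C$, $\varepsilon$. **Output:** an $\varepsilon$-description.
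>
> For $s=1,2,4,\dots$, run the following phase. Start with an empty list $W$, and repeat these steps $s\rho^2$ times.
>
> 1. Draw $s$ fresh, independent noise vectors, and let $\mathcal S$ be the set of their leaders.
> 2. Compute $\theta(\mathcal S)$ and $y(\mathcal S)$.
> 3. If $\theta(\mathcal S)\le0$, return $\mathcal S$. Otherwise, append $y(\mathcal S)$ to $W$.

The algorithm needs no knowledge of $\kappa$, $\kappa^*$ or $q$.

### 4.1 Correctness of the Sampling Algorithm

**Theorem 5.** *The Sampling Algorithm terminates with probability one, and its output is always an $\varepsilon$-description. With probability at least $29/30$, it returns fewer than $2\sigma$ integer parts after fewer than $4\sigma\rho^2$ iterations. The expected output size is $O(\sigma)$. With an MILP oracle, the expected running time is polynomial in $L$ and $\kappa_\varepsilon$.*

*In particular, for $\varepsilon=0$ it returns an exact description of the RVF and the EF of expected size $O((q+1)\,\kappa\log(n\kappa))$.*

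For the proof, let $\mu_W$ be the distribution of the leader, and let $\Phi(W)$ be the expected optimal value of (SEL).

**Lemma 6.** *We have $\Phi(\emptyset)\le\rho^2+1$ and $\Phi(W)\ge|W|/\kappa^*$. If $W'$ is obtained by appending $y$ to $W$, then*
$$\Phi(W')-\Phi(W)\le3\,\mu_W(H(y)).$$

*Proof.* The first bound follows from $\mathbb E\max\{w_j,0\}\le\rho$.

For the second, an optimal $\lambda$ in (2) satisfies $\sum_v\lambda_vN_W(v)\ge|W|$. Hence some $v$ has $N_W(v)\ge|W|/\kappa^*$. The noise has mean zero, so $\Phi(W)\ge N_W(v)$.

For the third, fix $w$. Appending $y$ raises the optimal value by at most one, and does not raise it unless the new leader lies in $H(y)$. Thus $\Phi(W')-\Phi(W)\le\mu_{W'}(H(y))$. It remains to show that $\mu_{W'}(v)\le3\mu_W(v)$ for every $v$.

Suppose that $v$ is the leader for $(W',w)$, and set $w'=w+2\beta(v)-\mathbf 1$. Replacing $w$ by $w'$ increases the lead of $v$ over any other $v'$ by the Hamming distance between $\beta(v)$ and $\beta(v')$, which is at least one. Replacing $W'$ by $W$ decreases that lead by at most one. So $v$ is the leader for $(W,w')$. For fixed $v$ the map $w\mapsto w'$ is injective, and
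$$\Pr[w]\le(1+1/\rho)^\rho\Pr[w']\le3\Pr[w'].$$
Summing over the vectors $w$ for which $v$ leads proves the claim. ∎

*Proof of Theorem 5.* Step 3 guarantees that any output is an $\varepsilon$-description.

Consider a phase with $s\ge\sigma$, and let $T$ be the number of its iterations that append a point. Given the past, the sample in an iteration consists of $s$ independent draws from $\mu_W$. By Lemmas 3 and 6, the conditional expected increase of $\Phi$ in that iteration is at most $3(p+p)=1/(2\kappa^*)$. The phase starts at most $T+1$ iterations, and at its end $\Phi\ge T/\kappa^*$. Therefore
$$\frac{\mathbb E T}{\kappa^*}\le\rho^2+1+\frac{\mathbb ET+1}{2\kappa^*},$$
which gives $\mathbb ET\le5\kappa^*\rho^2$.

The phase fails only if $T=s\rho^2$. By Markov's inequality, this has probability at most $5\kappa^*/s\le\sigma/(30s)$.

Let $s_0<2\sigma$ be the first power of two that is at least $\sigma$. The phases up to and including $s_0$ contain fewer than $4\sigma\rho^2$ iterations, which proves the statement with probability $29/30$. The probability of reaching phase $2^js_0$ is at most $30^{-j}2^{-j(j-1)/2}$. Hence the algorithm terminates almost surely, and for each fixed $k$ the final value of $s$ has $k$th moment $O(\sigma^k)$.

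Section 4.2 shows that a phase takes expected time polynomial in $s$ and $L$. The bounds on expected size and time follow. ∎

**Remark.** The same algorithm does better when the frontier is simple. Suppose that every NDP lies in the relative interior of one of $F$ polytopes contained in $Y$, each of dimension at most $\ell$. These polytopes can replace $\mathcal G(\mathcal S_0)$ in Proposition 2, and (3) becomes $Fs^{\ell+1}\exp(-p(s-\ell-1))$. The proofs then give the factor $O(\log F+\ell\log(2\ell\kappa_\varepsilon))$, with no dependence on the number of variables.

### 4.2 Solving the Subproblems

Both subproblems can be written as MILPs. Below, $M$ is a sufficiently large number with encoding length polynomial in $L$.

For (SEL), let $W=(y^1,\dots,y^k)$. Introduce $v$, its binary digits, continuous vectors $u^0,\dots,u^k$ and binary variables $h_1,\dots,h_k$. Impose
$$(v,u^i)\in X\quad(0\le i\le k),\qquad C_Iv+C_Cu^i\le y^i+\varepsilon+M(1-h_i)\mathbf 1\quad(1\le i\le k).$$
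For each $v\in\mathcal S_I$, the largest feasible value of $\sum_ih_i$ is $N_W(v)$. So (SEL) is an MILP.

For (ERR), the value $f_v(y)$ is the minimum of $t$ subject to
$$A_Cu=b-A_Iv,\qquad u\ge0,\qquad g:=y+\varepsilon+t\mathbf 1-C_Iv-C_Cu\ge0.\tag{4}$$
By LP duality, a solution of (4) is optimal exactly when some $(\gamma,\pi)$ satisfies
$$\gamma\ge0,\quad\mathbf 1^\top\gamma=1,\quad d:=C_C^\top\gamma-A_C^\top\pi\ge0,\quad u_jd_j=0\ \ \forall j,\quad g_i\gamma_i=0\ \ \forall i.\tag{5}$$

The dual feasible region does not depend on $y$ or $v$. Each of its minimal faces contains a point of polynomial encoding length (Schrijver, 1986, Chapter 10). Optimal primal solutions are uniformly bounded for $y\in Y$. We may thus bound $u,g,\gamma,d$ by $M$.

Each condition $u_jd_j=0$ can then be written as $u_j\le Mh$ and $d_j\le M(1-h)$, with its own binary variable $h$. The same applies to $g_i\gamma_i=0$. This is the standard linearization from bilevel optimization (see Buchheim, 2023).

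Take one copy of (4) and (5) for each $v\in\mathcal S$, writing $t_v$ for its variable $t$. Maximize $\theta$ subject to these constraints, $x\in X$, $y=Cx$, and $\theta\le t_v$ for all $v\in\mathcal S$. The optimal value is $\theta(\mathcal S)$. Minimizing the coordinates of $y$ in turn over the optimal solutions gives $y(\mathcal S)$.

An iteration therefore solves $s$ independent copies of (SEL) and $\ell+2$ further MILPs.

### 4.3 Constructing a Minimum Description

**Theorem 7.** *Let $q$ be fixed. With an MILP oracle, an $\varepsilon$-description of minimum size can be found in expected time polynomial in $L$ and $\kappa$.*

*Proof.* Run the Sampling Algorithm with tolerance zero to obtain an exact description $\mathcal S_0$. By Proposition 2, a nonempty set $\mathcal S\subseteq\mathcal S_I$ is an $\varepsilon$-description if and only if it covers all the points
$$y(G,J),\qquad G\in\mathcal G(\mathcal S_0),\quad J\subseteq\mathcal S,\quad1\le|J|\le q+1.\tag{6}$$
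There are at most $|\mathcal S_0|\,n^q|\mathcal S|^{q+1}$ such points. Linear programming suffices to compute them, to test whether they are covered, and to test that $\mathcal S\subseteq\mathcal S_I$.

Given $\mathcal S_0$, finding an $\varepsilon$-description of a given size $k\le|\mathcal S_0|$ is therefore an NP search problem. The oracle solves it, since MILP feasibility is NP-complete. Try $k=1,2,\dots$ in turn. The moment bounds in the proof of Theorem 5 give the expected running time. ∎

## 5 Limits on Construction

### 5.1 Problems with Two Objectives

With a single parametric constraint, bounding functions can already express any covering problem defined by a Boolean circuit. The proof is in Appendix A.

**Proposition 8.** *Let $\phi(v,u)$ be a circuit with $g$ gates of fan-in at most two, where $v\in\{0,1\}^r$ and $u\in\{0,1\}^k$. In polynomial time one can construct a biobjective MILP with $n=O(r+k+g)$ and $\mathcal S_I=\{0,1\}^r$ such that*
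$$\bar z(\zeta;v)=\psi(\zeta)-\tau(\zeta)\,\phi(v,u(\zeta))\qquad(\zeta\ge0),$$
*and $\bar z(\zeta;v)=+\infty$ for $\zeta<0$. The functions $\psi$, $\tau\ge0$ and $u(\cdot)$ do not depend on $v$. Every $u\in\{0,1\}^k$ equals $u(\zeta)$ for some $\zeta$ with $\tau(\zeta)>0$.*

*Consequently, a nonempty set $\mathcal S$ is a description if and only if $\max_{v\in\mathcal S}\phi(v,u)=\max_{v\in\mathcal S_I}\phi(v,u)$ for all $u$.*

**Example 2.** Take $\phi(v,u)=v^\top u\bmod2$, with $r=k$. The descriptions are the spanning sets of $\mathbb F_2^k$, so $\kappa=k=\Omega(n)$. At each $\zeta\ge0$, at least half of the integer parts are optimal, so $\kappa^*\le2$. The linear dependence on $q$ in Theorem 4 is thus necessary.

The next theorem shows that this dependence is also necessary for algorithms, since $q\le n$.

**Theorem 9.** *Fix $\delta\in(0,1)$. It is $\Sigma_2^p$-hard to distinguish biobjective instances with $\kappa=1$ from those with $\kappa>n^{1-\delta}$. Unless the polynomial hierarchy collapses, no algorithm with an MILP oracle and expected running time polynomial in $L$ and $\kappa$ returns a description of size at most $n^{1-\delta}\kappa$ with probability at least $2/3$.*

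*Proof.* Deciding a sentence $\exists a\,\forall u\ \chi(a,u)$ is $\Sigma_2^p$-complete, where $\chi$ is a circuit with $m$ inputs and gates in total. For an integer $h$, define a circuit $\phi$ with arguments
$$v=(c,a,a'),\qquad u=(u^0,u^1,\dots,u^h),$$
where $c$ is a bit and $a',u^0\in\{0,1\}^h$. If $c=0$, it accepts when $\chi(a,u^i)=1$ for all $i=1,\dots,h$. If $c=1$, it accepts when $a'=u^0$.

Every $u$ is accepted by some $v$ with $c=1$. In the instance given by Proposition 8, a description must therefore contain an accepting $v$ for every $u$. This instance has $n\le c_0hm$ for an absolute integer constant $c_0$.

If the sentence is true, one $v$ with $c=0$ accepts every $u$, so $\kappa=1$.

If it is false, consider any $h$ integer parts. Whenever the $i$th has $c=0$, choose $u^i$ to refute its component $a$. Choose $u^0$ different from all their components $a'$, which is possible since $2^h>h$. None of the $h$ parts accepts the resulting $u$, so $\kappa>h$. Taking $h=(c_0m)^{\lceil1/\delta\rceil}$ gives $h\ge n^{1-\delta}$.

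Now suppose that an algorithm as in the statement exists. Run it for ten times its expected time bound for $\kappa=1$. Accept if it returns at most $n^{1-\delta}$ integer parts and (ERR) confirms that they form a description. True sentences are accepted with probability above $1/2$, and false ones never are.

An NP oracle can simulate the MILP oracle, so $\mathrm{NP}^{\mathrm{NP}}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}=\mathrm{BPP}$ (Zachos, 1988) holds relative to any oracle. Hence $\mathrm{PH}=\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$. ∎

Removing the randomness from Theorem 5 would have strong consequences, even with no bound on the approximation factor. Below, $\mathrm E^{\mathrm{NP}}$ denotes time $2^{O(k)}$ on inputs of length $k$, with an NP oracle.

**Theorem 10.** *Suppose that a deterministic algorithm with an MILP oracle constructs a description of every biobjective instance in time polynomial in $L$ and $\kappa$. Then $\mathrm S_2^p\subseteq\mathrm P^{\mathrm{NP}}$, and some language in $\mathrm E^{\mathrm{NP}}$ requires circuits of size $2^k/k$.*

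*Proof.* By definition, an input for a language in $\mathrm S_2^p$ yields a circuit $\phi$ in polynomial time, with the following property. For a yes-instance, some $v$ has $\phi(v,u)=1$ for all $u$. For a no-instance, some $u$ has $\phi(v,u)=0$ for all $v$.

Apply Proposition 8, and run the algorithm up to its time bound for $\kappa=1$. Accept if it returns a set containing an accepting $v$ for every $u$. One NP query checks this condition.

A yes-instance has $\kappa=1$, and every description passes the check. For a no-instance, no set passes. Thus $\mathrm S_2^p\subseteq\mathrm P^{\mathrm{NP}}$.

By padding, the exponential-time analogue $\mathrm S_2\mathrm E$ is contained in $\mathrm E^{\mathrm{NP}}$. Li (2024), building on Chen et al. (2024), proved that $\mathrm S_2\mathrm E$ contains a language requiring circuits of size $2^k/k$. ∎

### 5.2 Problems in Fixed Dimension

For pure integer problems with a fixed number of variables and objectives, $\kappa$ is computable in polynomial time (De Loera et al., 2009). With continuous variables this is impossible, without any complexity assumption, by the following theorem and the time hierarchy theorem. The proof is in Appendix B.

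**Theorem 11.** *There is a constant $n_0$ such that deciding whether $\kappa\le k$, with $k$ given in binary, is NEXP-complete for instances with at most $n_0$ variables, constraints and objectives.*

## 6 Conclusions

Whenever the RVF and the EF have a short description, an MILP solver can find a short one with polynomial effort. The loss in size is linear in the number of continuous degrees of freedom, up to a logarithm, and no smaller exponent is achievable unless the polynomial hierarchy collapses. The geometric reason is that the point of maximum error is determined by one face and at most $q+1$ integer parts.

We do not know whether the logarithmic factor is necessary. The number of iterations is nearly linear in $\kappa$, but the number of calls to (SEL) is nearly quadratic, and reusing samples might reduce it. We have not tested the algorithm computationally. A practical version would need tighter values of $M$ than the general bounds of Section 4.2.

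## Appendix A. Proof of Proposition 8

We use a lexicographic LP to extract many bits from one parameter, as Sugishita and Carvalho (2025) do. We also scale the circuit by a quantity $\tau$ that vanishes wherever a bit changes. This makes the formula for $\bar z$ exact at every $\zeta$.

**The constraints.** We may assume that the circuit has only AND and NOT gates. The integer variables are $v\in\{0,1\}^r$. Introduce $t_0,\dots,t_{k+1}\in[0,1]$ with
$$t_j\le2t_{j-1},\qquad t_j\le2-2t_{j-1}\qquad(1\le j\le k+1),\tag{7}$$
and write $\tau=2^{-k}t_{k+1}$.

Every input and every gate receives a continuous variable in $[0,\tau]$. The variables $\hat u_j$ and $\hat v_i$ for the inputs satisfy
$$\hat u_j\le t_{j-1}-t_j/2,\qquad\tau-\hat u_j\le1-t_{j-1}-t_j/2,\tag{8}$$
$$\hat v_i\le v_i,\qquad\tau-\hat v_i\le1-v_i.\tag{9}$$

A NOT gate with variable $o$ and input $o'$ imposes $o=\tau-o'$. An AND gate with inputs $o'$ and $o''$ imposes $o\le o'$, $o\le o''$ and $o\ge o'+o''-\tau$. Let $\omega$ be the variable of the output. With slacks included, there are $O(r+k+g)$ variables, all bounded.

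**The lexicographic optimum.** Fix $v$ and $\zeta\ge0$, and set
$$t_0=\min\{\zeta,1\},\qquad t_j=\min\{2t_{j-1},\,2-2t_{j-1}\}.\tag{10}$$
Let $\tau(\zeta)$ be the resulting value of $\tau$. For $1\le j\le k$, put $u_j(\zeta)=1$ if $t_{j-1}>1/2$, and $u_j(\zeta)=0$ otherwise.

Every $u$ arises with $\tau>0$. To see this, start from $t_k=1/2$ and invert (10) along the branches prescribed by $u$.

By (7), for $1\le j\le k$,
$$t_{k+1}\le2^{k-j}t_{j+1}\le2^k(1-t_j),$$
so $\tau\le1-t_j$. If $u_j(\zeta)=0$, the two right-hand sides in (8) are $0$ and $1-t_j$. If $u_j(\zeta)=1$, they are $1-t_j$ and $0$. In both cases, the unique feasible value is $\hat u_j=\tau u_j(\zeta)$. Similarly, (9) has the unique solution $\hat v_i=\tau v_i$.

By induction, each gate variable must equal $\tau$ times the Boolean value of its gate, and these values are feasible. Thus (10) extends to exactly one feasible point, and at that point $\omega=\tau(\zeta)\phi(v,u(\zeta))$. In particular, $\mathcal S_I=\{0,1\}^r$.

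Let $P$ be the polytope obtained by fixing $v$ and imposing $t_0\le\zeta$. By (7), the point just constructed is the unique lexicographic maximizer of $(t_0,\dots,t_{k+1})$ over $P$. It is therefore a vertex of $P$.

**The objectives.** Write $P$ with an integer constraint matrix that does not depend on $v$ or $\zeta$. Let $\Delta$ be an integer bound, of polynomial encoding length, on the absolute values of its subdeterminants. Put $R=\Delta+1$ and
$$c^0x=-\sum_{j=0}^{k+1}R^{k+2-j}\,t_j-\omega,\qquad c^1x=t_0.$$

By Cramer's rule, every edge of $P$ leaving our vertex has an integer direction with entries at most $\Delta$ in absolute value. Among the coordinates $t_0,\dots,t_{k+1}$, this direction has a nonzero entry, and the first such entry is negative. Since $\Delta(1+R+\dots+R^{i-1})<R^i$ for all $i\ge1$, the objective $c^0$ increases along every such edge.

The vertex therefore minimizes $c^0$ over $P$. This gives the stated formula, with $\psi(\zeta)=-\sum_jR^{k+2-j}t_j$ evaluated at (10). For $\zeta<0$ the problem is infeasible. ∎

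## Appendix B. Proof of Theorem 11

**Membership in NEXP.** Guess $\mathcal S$ and apply the test (6) with $\mathcal S_0=\mathcal S_I$. This takes time $2^{\mathrm{poly}(L)}$.

**The tiling problem.** Gottesman and Irani (2013) give a fixed finite set of tiles, with horizontal and vertical compatibility rules and a designated corner tile, for which the following problem is NEXP-complete. Given $N$ in binary, can the $N\times N$ grid be tiled with the designated tile in all four corners? We may assume $N\ge5$.

Form a graph whose nodes are pairs $(a,t)$ of a cell $a\in\{1,\dots,N\}^2$ and a tile $t$. In corner cells, allow only the designated tile. Join two nodes if they share a cell, or if they occupy adjacent cells with incompatible tiles. If the graph has $\nu$ nodes, a tiling exists exactly when it has a vertex cover of size $\nu-N^2$.

Give the node $(a,t)$ the *label* $(a\bmod3,\,t)$. A *color* is an unordered pair of labels, so the number of colors is constant. An edge $e$ between $(a,t)$ and $(a',t')$ has the color $c(e)$ formed by their labels, and the *position* $p_e=a+a'$. We use two properties.

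- Distinct edges at a common node have different colors, and their positions are at $\ell_\infty$-distance at most $2$.
- Color and position together determine an edge, because the residues determine $a-a'$.

**The polytopes.** Consider points $(p,\lambda)$, where $p\in\mathbb R^2$ and $\lambda$ is a probability vector indexed by the colors. Define
$$B=\{(p,\lambda):p\in[-1,2N+2]^2,\ \lambda_c\le3/4\text{ for all }c\}.$$
For a node $w=(a,t)$, define $P_w$ by the constraints
$$\|p-2a\|_\infty\le2,\qquad\|p-p_e\|_\infty\le4(1-\lambda_{c(e)})\quad\text{for each edge }e\ni w,$$
together with $\lambda_c\le3/4$ for each color $c$ that does not occur at $w$. Finally, let
$$D_e=\{(p,\lambda):\lambda_{c(e)}>3/4,\ \|p-p_e\|_\infty\le4(1-\lambda_{c(e)})\}.$$

We claim that $P_w\setminus B=\bigcup_{e\ni w}D_e$. A point of $P_w\setminus B$ has $\lambda_c>3/4$ for some color $c$. This color must be $c(e)$ for an edge $e\ni w$, and then the point lies in $D_e$.

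Conversely, take a point of $D_e$ with $e\ni w$. It is outside $B$, it satisfies $\|p-p_e\|_\infty<1$, and all other components of $\lambda$ are below $1/4$. Hence $\|p-2a\|_\infty<2$. For any other edge $e'\ni w$,
$$\|p-p_{e'}\|_\infty<3<4(1-\lambda_{c(e')}).$$
So the point lies in $P_w$, which proves the claim.

The point with $p=p_e$ and $\lambda_{c(e)}=1$ lies in $D_e$ and in no other $D_{e'}$. The points of $B$ with $p=(-1,-1)$ lie in no $P_w$. A subfamily of the polytopes therefore has the same union as the whole family exactly when it contains $B$ and its nodes form a vertex cover.

**The MILP.** The *type* of a node records its label and, for each coordinate of $a$, which of the sets $\{1\}$, $\{2\}$, $[3,N-2]$, $\{N-1\}$, $\{N\}$ contains it. The number of types is bounded by a constant, and the translate $P_w-(2a,0)$ depends only on the type of $w$.

Use one binary variable for each type and one for $B$, with sum one. Add bounded integer variables for $a$ and its quotient by $3$, and continuous variables for $(p+\mathbf 1,\lambda)$. Big-$M$ constraints with coefficients $O(N)$ enforce the ranges, residues and inequalities of the selected type, or the inequalities of $B$. The number of variables and constraints is constant. Fixing a feasible integer part leaves exactly $B$ or one of the $P_w$, and each of these polytopes occurs.

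Take as objectives the coordinates of $(p+\mathbf 1,\lambda)$ and the negative of their sum. Distinct points $(p,\lambda)$ then have distinct, incomparable images. Descriptions therefore correspond to subfamilies with the full union. It follows that a tiling exists if and only if $\kappa\le1+\nu-N^2$. ∎
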